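# The Regularization Path of the Penalized Frame Potential: Sharp Exponents for the Number of Optimal Data Selections

Claude

*Autonomous unpublished manuscript*

## Abstract

The Penalized Frame Potential of Springer, Ickstadt and Stöckler ([Spri 11]) chooses $m$ cluster prototypes for $N$ data vectors on the unit sphere in $\mathbb R^d$. A global minimizer selects a multiset of $m$ data vectors, namely those whose Dirichlet cells contain the prototypes. For a relaxed problem, Springer ([Spri 13]) gave an example in which the better of two selections changes once as the regularization parameter varies.

We determine how many different selections can be optimal for a single data set in the unrelaxed problem. For all $m>d\ge2$ and all $N$, the worst-case number equals $\binom{N+E-1}{E}$ up to a factor polynomial in $m$, where

$$
E=\begin{cases} m, & d\ge3,\\ m-1, & d=2,\ m\text{ even},\\ m-2, & d=2,\ m\text{ odd}.\end{cases}
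$$

For fixed $m$, the order of growth is therefore exactly $N^E$. In every dimension $d\ge3$, there are data for which at least a fraction $(m+1)^{-6}$ of all selections occur as the unique optimum.

# Chapter 1. Introduction

After centering and normalization, short time series become points $y_1,\dots,y_N$ on a sphere $\mathcal S^{d-1}$ of small dimension. In order to cluster such data, Springer, Ickstadt and Stöckler ([Spri 11]) compute prototypes $T=[\theta_1,\dots,\theta_m]\in(\mathcal S^{d-1})^m$, $m>d$, by solving

$$
\text{(P1)}\qquad \min_{T\in(\mathcal S^{d-1})^m}\ \mathrm{TFP}(T)+\alpha\sum_{\ell=1}^m\min_{1\le j\le N}\|\theta_\ell-y_j\|^2 .
$$

Here $\mathrm{TFP}(T)=\|TT^*\|_F^2$ is the Total Frame Potential, which by Benedetto and Fickus ([Bene 03]) is minimized exactly by the Finite Unit Norm Tight Frames (FUNTFs). We use the form given in Section 5.1 of Springer's thesis ([Spri 13]). It differs from the original functional only by constants and a linear rescaling of $\alpha$.

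If one knows which data vectors are nearest to the optimal prototypes, the inner minima disappear and (P1) becomes a smooth problem. Section 5.3 of [Spri 13] asks whether this choice of data is independent of $\alpha$. Example 5.17 there compares two data matrices under a relaxed constraint and finds, partly numerically, that their order changes once. This leaves open the possibility that a short list of choices covers all $\alpha$, which would support the path following strategy described in Remark 5.10 of the thesis.

Our main result (Theorem 2.2) gives the worst-case length of this list up to a polynomial in $m$. For $d\ge3$, it is essentially the list of all $\binom{N+m-1}{m}$ choices. In the plane, exactly one factor of order $N$ is saved for fixed even $m$, and exactly two are saved for fixed odd $m$. The thesis works with $N=700$, $m=40$ and $d=4$ in its experiments. For these sizes, our construction yields data with more than $10^{63}$ different optimal choices.

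Long solution paths are known for other problems. Carstensen ([Cars 83]) obtained superpolynomially many breakpoints in parametric network and 0-1 programming. Gärtner, Jaggi and Maria ([Gart 12]) gave an exponential lower bound for support vector machines, and Mairal and Yu ([Mair 12]) found the exact worst case for the Lasso. The examples in the last two articles use growing dimension, whereas $d$ is fixed here. Moreover, (P1) has no cost coefficients which could be chosen freely, so all costs must be produced by the positions of unit vectors. To our knowledge, Example 5.17 of [Spri 13] is the only earlier lower bound for the Penalized Frame Potential, and no upper bound other than the trivial one was known.

Chapter 2 contains the definitions, the main theorem and two tools for passing to simpler limit problems. In Chapter 3 we construct the examples for $d\ge3$, and in Chapter 4 those in the plane. The matching planar upper bounds follow in Chapter 5 from a packing argument for Dirichlet cells. Chapter 6 collects limitations and open questions.

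# Chapter 2. Optimal Selections

For $X\in(\mathcal S^{d-1})^m$ and $\alpha>0$ let

$$
\phi_\alpha(X)=\min_{T\in(\mathcal S^{d-1})^m}\ \mathrm{TFP}(T)+\alpha\|T-X\|_F^2 .
$$

This is the optimal value of problem (P2) in [Spri 13]. It is continuous in $(\alpha,X)$ and does not depend on the order of the columns.

**Definition 2.1.** *Let $Y\subset\mathcal S^{d-1}$ be finite. A selection $s$ is a multiset of $m$ elements of $Y$, and $Y_s$ is a matrix with these columns. We call $s$ optimal if it minimizes $\phi_\alpha(Y_s)$ for some $\alpha>0$, and exposed if it is the only minimizer for some $\alpha>0$. The largest numbers of optimal and of exposed selections for data with $|Y|\le N$ are denoted by $K_{d,m}(N)$ and $K^\circ_{d,m}(N)$.*

Problem (P1) is the joint minimization over $T$ and $s$. Hence $s$ is optimal if and only if, for some $\alpha$, a global minimizer of (P1) has its columns in the Dirichlet cells listed in $s$. We write

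$$
B(N,k)=\binom{N+k-1}{k}
$$

for the number of multisets of size $k$ from $N$ elements.

**Theorem 2.2.** *Let $m>d\ge2$ and $N\ge1$. Put $E=m$ if $d\ge3$. If $d=2$, put $E=m-1$ for even $m$ and $E=m-2$ for odd $m$. Then, with absolute constants $c,C>0$,*

$$
c\,m^{-6}\,B(N,E)\ \le\ K^\circ_{d,m}(N)\ \le\ K_{d,m}(N)\ \le\ C\,m^{10}\,B(N,E).
$$

*For $d\ge3$, the two factors may be replaced by $(m+1)^{-6}$ and $1$.*

The theorem follows from Theorems 3.1, 4.1 and 5.1 together with the trivial bound $K_{d,m}(N)\le B(N,m)$.

**Remark 2.3.** By Theorem 4.8 of [Spri 13], for $\alpha>0$ and $m>d$ no column of a local minimizer lies on the boundary of a Dirichlet cell. The selection is therefore constant along every continuous path of global minimizers. An exposed selection is the only optimal one on an open interval. Thus, for suitable data, every choice $\alpha\mapsto T_\alpha$ of global minimizers has at least $K^\circ_{d,m}(N)-1$ discontinuities. △

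## 2.1 Limit Models

A *model* is a finite family of functions $f_s:I\to\mathbb R\cup\{+\infty\}$ on a parameter set $I$. An index $s$ is *exposed* if for some $\tau\in I$ the value $f_s(\tau)$ is finite and smaller than all other values $f_{s'}(\tau)$.

**Lemma 2.4.** *Let $f$ and $f^\varepsilon$, $\varepsilon>0$, be models with the same index set. Suppose that for every $\tau\in I$ there are parameter values $\tau_\varepsilon$ and numbers $c_\varepsilon\in\mathbb R$, $k_\varepsilon>0$, all independent of $s$, such that*

$$
k_\varepsilon\big(f^\varepsilon_s(\tau_\varepsilon)-c_\varepsilon\big)\to f_s(\tau)\qquad(\varepsilon\to0)
$$

*for every $s$. Then, for small $\varepsilon$, all indices exposed in $f$ are exposed in $f^\varepsilon$.*

*Proof.* Finitely many strict inequalities hold in the limit, so they hold for small $\varepsilon$. □

In this situation we call $f$ a *limit model*. The constructions aim at limit models of the form $(U_s-\tau)^2$, where the numbers $U_s$ are pairwise distinct sums of labels. Placing sums on a parabola is a familiar device in parametric optimization. The work lies in realizing it by the frame potential.

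We treat the constructed data as labeled points. If two of them coincided, no selection containing either would be exposed, so coincidences cannot inflate our counts.

The next lemma adapts the standard expansion of Moreau envelopes (compare [Poli 96]) to a product of spheres.

**Lemma 2.5.** *Let $X_0\in(\mathcal S^{d-1})^m$ and $\alpha>\beta\ge0$, and assume that*

$$
\mathrm{TFP}(T)\ge\mathrm{TFP}(X_0)-\beta\|T-X_0\|_F^2\qquad\text{for all }T\in(\mathcal S^{d-1})^m. \tag{2.1}
$$

*Let $h\mapsto X(h)$ be a smooth chart with $X(0)=X_0$ whose derivative at $0$ is an isometry. Let $\langle Hh,h\rangle$, with $H$ symmetric, and $\Gamma(h)$ be the quadratic and cubic Taylor terms of $\mathrm{TFP}(X(h))$. Then*

$$
\phi_\alpha(X(h))=\mathrm{TFP}(X_0)+\langle\alpha H(\alpha I+H)^{-1}h,h\rangle+O(\|h\|^3).
$$

*If moreover $\|X(k)-X(h)\|_F^2=\|k-h\|^2+O(\|k-h\|^4)$, then the remainder equals $\Gamma(k_0)+O(\|h\|^4)$, where $k_0=\alpha(\alpha I+H)^{-1}h$.*

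*Proof.* By (2.1), the linear Taylor term vanishes and $H\succeq-\beta I$. Comparing a minimizer $T$ with the competitor $X_0$ and using (2.1) gives

$$
(\alpha-\beta)\|T-X_0\|_F^2\le2\alpha\langle T-X_0,X(h)-X_0\rangle_F .
$$

It therefore suffices to consider $T=X(k)$ with $\|k\|=O(\|h\|)$. For such $k$, the objective value is

$$
\mathrm{TFP}(X_0)+\langle\alpha H(\alpha I+H)^{-1}h,h\rangle+\langle(\alpha I+H)(k-k_0),k-k_0\rangle+O(\|h\|^3),
$$

which proves the first claim.

Under the additional assumption, the error term is $\Gamma(k)+O(\|h\|^4)$. The difference $\Gamma(k)-\Gamma(k_0)=O(\|h\|^2\|k-k_0\|)$ is absorbed by the positive definite term at a cost of $O(\|h\|^4)$. □

For counting, we will use

$$
B(N+1,k)\le(k+1)B(N,k),\qquad B(N,k+1)\le N\,B(N,k). \tag{2.2}
$$

Furthermore, $B(n,k+1)/B(n,k)=(n+k)/(k+1)$ is non-increasing in $k$. Hence the largest term in the identity

$$
B(rn,k)=\sum_{k_1+\dots+k_r=k}B(n,k_1)\cdots B(n,k_r) \tag{2.3}
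$$

is attained when $k_1,\dots,k_r$ differ by at most one.

# Chapter 3. Long Paths in Dimension at Least Three

**Theorem 3.1.** *Let $d\ge3$, $m\ge4$ and $n\ge1$. Write $m=k_1+k_2+k_3+k_4$ with integers which differ by at most one. Then*

$$
K^\circ_{d,m}(4n)\ge B(n,k_1)B(n,k_2)B(n,k_3)B(n,k_4).
$$

*Consequently, $K^\circ_{d,m}(N)\ge(m+1)^{-6}B(N,m)$ for all $N\ge1$.*

We place the data near the basis vectors $e_1$ and $e_2$ and pass through three limit models. Throughout the chapter,

$$
m_1=\lceil m/2\rceil,\qquad m_2=\lfloor m/2\rfloor\ge2,\qquad \alpha=2/\sigma\quad\text{with } 0<\sigma<1/m_1 .
$$

## 3.1 The Quadratic Model

Every data point has a type $i\in\{1,2\}$ and two real coordinates $(x,t)$. It is the normalization of

$$
e_i+\varepsilon\,(x\,e_{3-i}+t\,e_3).
$$

For a selection, let $x,t\in\mathbb R^m$ collect the coordinates of its members. Let $i(\ell)$ be the type of the $\ell$-th member and $n_i$ the number of members of type $i$. If $\{n_1,n_2\}=\{m_1,m_2\}$, put

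$$
\delta_i=n_{3-i}-n_i,\qquad \omega_i=\frac1{1+\sigma\delta_i},\qquad V_i(t)=\sum_{\substack{k<\ell\\ i(k)=i(\ell)=i}}(t_k-t_\ell)^2,
$$

$$
Q_\sigma(x)=\sum_\ell\delta_{i(\ell)}\omega_{i(\ell)}x_\ell^2+\frac{\big(\sum_\ell\omega_{i(\ell)}x_\ell\big)^2}{1+\sigma\sum_\ell\omega_{i(\ell)}} . \tag{3.1}
$$

**Lemma 3.2.** *As $\varepsilon\to0$, the quotient $\big(\phi_\alpha(Y_s)-m_1^2-m_2^2\big)/(2\varepsilon^2)$ tends to*

$$
Q_\sigma(x)-\frac{V_1(t)}{1-\sigma n_1}-\frac{V_2(t)}{1-\sigma n_2} \tag{3.2}
$$

*if $\{n_1,n_2\}=\{m_1,m_2\}$, and to $+\infty$ otherwise. If $(n_1,n_2)=(m_1,m_2)$, then at $\mathbf 1=(1,\dots,1)^T$ we have*

$$
\frac{\partial Q_\sigma}{\partial x_\ell}(\mathbf 1)=\frac{4m_{3-i(\ell)}}{1+\sigma m}>0 . \tag{3.3}
$$

*Proof.* By symmetry assume $n_1\ge n_2$, so that $n_1\ge m_1$. Let $X_0=\lim_{\varepsilon\to0}Y_s$ and $D=\operatorname{diag}(m_1,m_2,0,\dots,0)$. Every unit vector $\theta$ satisfies

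$$
\theta^*D\theta\ge m_i\langle\theta,e_i\rangle^2\ge m_i-m_1\|\theta-e_i\|^2,\qquad i=1,2 .
$$

Since $n_1m_1+n_2m_2\ge m_1^2+m_2^2$, expanding $\|TT^*-D\|_F^2$ gives

$$
\mathrm{TFP}(T)+2m_1\|T-X_0\|_F^2\ge m_1^2+m_2^2+\|TT^*-D\|_F^2 .
$$

Recall that $\alpha>2m_1$. If $n_1>m_1$, it follows that $\phi_\alpha(X_0)>m_1^2+m_2^2$, because equality would require both $T=X_0$ and $TT^*=D$.

If $n_1=m_1$, then (2.1) holds with $\beta=2m_1$. We use the chart given by adding tangent vectors and normalizing. The quadratic Taylor term of $\|TT^*\|_F^2$ in the coordinates $(x,t)$ is

$$
2\big(\langle Ax,x\rangle-V_1(t)-V_2(t)\big),\qquad A=\operatorname{diag}(\delta_{i(\ell)})+\mathbf 1\mathbf 1^T .
$$

The directions $e_4,\dots,e_d$ contribute separate blocks of the same form as $e_3$.

The form $V_i$ has only the eigenvalues $0$ and $n_i$. By the Sherman-Morrison formula, $\langle A(I+\sigma A)^{-1}x,x\rangle=Q_\sigma(x)$. Thus Lemma 2.5 yields (3.2). Finally, the vector $v=(m_{3-i(\ell)})_\ell$ satisfies $A\mathbf 1=2v$ and $Av=mv$, which gives (3.3). □

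## 3.2 Costs from the Third Coordinate

The third coordinate allows us to attach an arbitrary real cost $c$ to each data point. Split the points of type $i$ into two groups $(i,+)$ and $(i,-)$ of $n$ points each, and let

$$
k_{i,+}=\lceil m_i/2\rceil,\qquad k_{i,-}=\lfloor m_i/2\rfloor\ge1 .
$$

These four numbers differ by at most one. With $R_1=2R$ and $R_2=R$, a point in group $(i,\pm)$ with cost $c$ receives the coordinate

$$
t=\pm\Big(R_i-\frac{c}{4k_{i,\mp}R_i}\Big).
$$

Let $n_{i,\pm}$ be the number of members of a selection in group $(i,\pm)$. We call the selection *balanced* if $n_i=m_i$ and $|n_{i,+}-n_{i,-}|\le1$ for $i=1,2$. We call it *regular* if $n_{i,\pm}=k_{i,\pm}$ for all four groups.

**Lemma 3.3.** *As $R\to\infty$, the model (3.2) has a limit model $G$ which is $+\infty$ on all unbalanced selections. For a balanced selection, $G_s(\sigma)-Q_\sigma(x)$ is a linear form in the costs whose coefficients are continuous in $\sigma$. For a regular selection,*

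$$
G_s(\sigma)=Q_\sigma(x)+\sum_\ell\frac{c_\ell}{1-\sigma m_{i(\ell)}} . \tag{3.4}
$$

*Proof.* Inserting the coordinates gives

$$
V_i(t)=4n_{i,+}n_{i,-}R_i^2-\frac{n_{i,-}}{k_{i,-}}\sum_{\ell\in(i,+)}c_\ell-\frac{n_{i,+}}{k_{i,+}}\sum_{\ell\in(i,-)}c_\ell+O(R^{-2}).
$$

The function $\nu\mapsto\lfloor\nu^2/4\rfloor/(1-\sigma\nu)$ is strictly increasing on $\{m_2,m_1\}$, and $R_1>R_2$. Hence the coefficient of $R^2$ in (3.2) is minimal exactly for the balanced selections. Subtracting this minimal term proves the claim. □

## 3.3 Exposing All Regular Selections

*Proof of Theorem 3.1.* From now on $n_i=m_i$. Choose $\sigma_0\in(0,1/m_1)$ such that

$$
\frac{m_2(m+m_1)(1+\sigma_0\delta_1)}{1-\sigma_0m_1}=\frac{m_1(m+m_2)(1+\sigma_0\delta_2)}{1-\sigma_0m_2}. \tag{3.5}
$$

For even $m$, every $\sigma_0$ is a solution. For odd $m$, the left side minus the right side equals $-m$ at $0$ and tends to $+\infty$ at $1/m_1$, so a solution exists. In what follows, $\omega_i$ is evaluated at $\sigma_0$.

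Give each data point a real label $u$, and let $\rho>0$. Set

$$
x=1+\rho^2u\ \text{ in the groups }(i,+),\qquad x=1+\rho+\rho^2u\ \text{ in the groups }(i,-).
$$

After ordering the members by groups, every regular selection has $x=\bar x+\rho^2(u_\ell)_\ell$ with the same vector $\bar x$. By symmetry, the function

$$
g_\ell(\sigma,\rho)=(1-\sigma m_{i(\ell)})\frac{\partial Q_\sigma}{\partial x_\ell}(\bar x)
$$

depends only on the group of the $\ell$-th member. Using the function $g$ of its group, we assign to a point of type $i$ the cost

$$
c=-\rho^2g(\sigma_0,\rho)\,u-\rho^4(1-\sigma_0m_i)\,\delta_i\omega_i\,u^2 .
$$

Now let $\sigma=\sigma_0+\rho^2\tau$ with $\tau\in\mathbb R$ fixed, and write

$$
U_s=\sum_\ell\omega_{i(\ell)}u_\ell,\qquad \gamma=\Big(1+\sigma_0\sum_\ell\omega_{i(\ell)}\Big)^{-1}>0 .
$$

For a regular selection, (3.1) and (3.4) give

$$
G_s(\sigma)-Q_\sigma(\bar x)=\rho^2\sum_\ell\frac{g_\ell(\sigma,\rho)-g_\ell(\sigma_0,\rho)}{1-\sigma m_{i(\ell)}}\,u_\ell+\rho^4\gamma U_s^2+O(\rho^6).
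$$

By (3.3), for $i=i(\ell)$,

$$
\frac{\partial_\sigma g_\ell(\sigma_0,0)}{1-\sigma_0m_i}=-\frac{4m_{3-i}(m+m_i)}{(1+\sigma_0m)^2(1-\sigma_0m_i)} .
$$

Condition (3.5) says that this equals $-\lambda\omega_i$ with the same $\lambda>0$ for both types. Therefore

$$
\rho^{-4}\big(G_s(\sigma)-Q_\sigma(\bar x)\big)\to\gamma U_s^2-\lambda\tau U_s\qquad(\rho\to0). \tag{3.6}
$$

Consider next a balanced selection which is not regular. Up to $O(\rho^2)$, its vector $x$ arises from $\bar x$ by increasing one or two entries by $\rho$. All costs are $O(\rho^2)$. By (3.3), the difference $G_s(\sigma)-Q_\sigma(\bar x)$ is then at least a positive multiple of $\rho$, so the left side of (3.6) tends to $+\infty$.

Choose the labels so that $\omega_iu=(m+1)^j$ for the $j$-th data point. Then the numbers $U_s$ are pairwise distinct, and each regular selection is the only minimizer of (3.6) at $\tau=2\gamma U_s/\lambda$. We apply Lemma 2.4 three times, fixing first $\rho$, then $R$ and finally $\varepsilon$. In the resulting data set, all regular selections are exposed. This proves the first claim.

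By (2.3), their number is at least $(m+1)^{-3}B(4n,m)$. For $n=\lfloor N/4\rfloor$, (2.2) gives $B(N,m)\le(m+1)^3B(4n,m)$. If $N\le3$, the second claim follows from $K^\circ_{d,m}(N)\ge1$. □

# Chapter 4. Long Paths in the Plane

In the plane there is no third coordinate to carry costs. Its role is taken by a few additional points, which we call anchors.

**Theorem 4.1.** *For $n,n'\ge1$,*

1. *$K^\circ_{2,m}(2n+2n')\ge n'B(n,k)^2$ if $m=2k+2$ with $k\ge1$,*
2. *$K^\circ_{2,m}(2n+3n')\ge n'B(n,k+2)B(n,k)$ if $m=2k+5$ with $k\ge0$,*
3. *$K^\circ_{2,3}(3n')\ge n'$.*

*Consequently, $K^\circ_{2,m}(N)\ge c\,m^{-6}B(N,E)$ for all $m\ge3$ and $N\ge1$, with an absolute constant $c>0$.*

Identify $\mathbb R^2$ with $\mathbb C$ and $\mathcal S^1$ with the unit circle $\mathbb T$. Doubling the angles, as in [Goya 01], gives

$$
\mathrm{TFP}(T)=\frac{m^2}2+\frac12\Big|\sum_\ell\theta_\ell^2\Big|^2 . \tag{4.1}
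$$

We describe a data point by a base point $b\in\mathbb T$ and a real number $h$, and set $y=\sqrt b\,e^{i\varepsilon h}$ with either square root.

**Lemma 4.2.** *As $\varepsilon\to0$, the quotient $\big(\phi_\alpha(Y_s)-m^2/2\big)/(2\alpha\varepsilon^2)$ tends to $+\infty$ if $\sum_\ell b_\ell\ne0$. Otherwise it tends to*

$$
G_s(\alpha)=\frac{\zeta_2^2}{\alpha+M_{22}}+\frac{\Big(\zeta_1-\dfrac{M_{12}\,\zeta_2}{\alpha+M_{22}}\Big)^2}{\alpha+M_{11}-\dfrac{M_{12}^2}{\alpha+M_{22}}}, \tag{4.2}
$$

*where $\zeta=\zeta_1+i\zeta_2=\sum_\ell h_\ell b_\ell$ and $M=2\sum_\ell b_\ell b_\ell^T\in\mathbb R^{2\times2}$.*

*Proof.* By (4.1), $\phi_\alpha(X)\ge m^2/2$, with equality exactly when the squares of the columns of $X$ sum to zero. This proves the first claim.

If $\sum_\ell b_\ell=0$, apply Lemma 2.5 in angle coordinates with $\beta=0$. Here $H=2L^TL$, where $Lh=\sum_\ell h_\ell b_\ell$, so that

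$$
\alpha H(\alpha I+H)^{-1}=2\alpha L^T(\alpha I+M)^{-1}L .
$$

The limit is $\zeta^T(\alpha I+M)^{-1}\zeta$, and completing the square gives (4.2). □

In parts 1 and 2, the data contain $n$ *bulk points* with $b=1$ and $n$ bulk points with $b=-1$, together with $n'$ pairs or triples of anchors. Every bulk point and every anchor pair or triple carries a real label $u$. We write $U_s$ for the sum of the labels in a selection, counted with multiplicity.

## 4.1 An Even Number of Prototypes

*Proof of Theorem 4.1, part 1.* Use the labels $-(m+1)^j$, $1\le j\le2n+n'$, and let $\gamma>0$. For a bulk point, choose $h$ such that $hb=\frac12+\gamma^2u$. For the $j$-th anchor pair, with label $u_j$, put

$$
v_j=-k+\gamma^2u_j-ik\gamma,\qquad p_j=v_j/|v_j| .
$$

Its two members have the base points $p_j$ and $-p_j$, and both satisfy $hb=v_j/2$.

Call a selection *paired* if it contains equally many bulk points of both signs and contains the two members of each anchor pair equally often. We first compare the values (4.2) among paired selections only.

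If a paired selection contains $r$ anchor pairs, then

$$
\zeta\to(k+1-r)-rk=(k+1)(1-r)\qquad(\gamma\to0).
$$

For $r\ne1$, the value $G_s(\alpha)$ thus stays bounded away from zero. For $r=1$, we have $\zeta=\gamma^2U_s-ik\gamma$ and

$$
M_{11}=2m+O(\gamma^2),\qquad M_{12}=4\gamma+O(\gamma^3),\qquad M_{22}=4\gamma^2+O(\gamma^4).
$$

Hence

$$
\gamma^{-4}\Big(G_s(\alpha)-\frac{k^2\gamma^2}{\alpha+4\gamma^2}\Big)\to
\begin{cases}\dfrac{(U_s+4k/\alpha)^2}{\alpha+2m}, & r=1,\\[2mm] +\infty, & r\ne1.\end{cases}
$$

The numbers $U_s$ are negative and pairwise distinct. Each of the $n'B(n,k)^2$ paired selections with $r=1$ is therefore the only minimizer of this limit model at $\alpha=-4k/U_s$.

Fix a small $\gamma$ by Lemma 2.4. Keeping all $h$ fixed, move the points $p_j$ slightly on $\mathbb T$ so that $1,p_1,\dots,p_{n'}$ become linearly independent over $\mathbb Q$. This excludes only countably many positions at each step, and small moves preserve the strict inequalities. Now $\sum_\ell b_\ell=0$ holds exactly for the paired selections. Lemmas 4.2 and 2.4 complete the proof. □

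## 4.2 An Odd Number of Prototypes

**Lemma 4.3.** *There is $p\in\mathbb T^3$ with $p_1+p_2+p_3=-2$ and $\operatorname{Im}\sum_\nu p_\nu^2>0$ whose entries are pairwise linearly independent over $\mathbb R$. Every neighborhood of $p$ in $\mathbb T^3$ contains triples $p^{(1)},\dots,p^{(n')}$ with sum $-2$ and the following property: if $a_{j,\nu}\in\mathbb Z$ and $\sum_{j,\nu}a_{j,\nu}p^{(j)}_\nu\in\mathbb Z$, then $a_{j,1}=a_{j,2}=a_{j,3}$ for every $j$.*

*Proof.* Each $p_3\in\mathbb T$ with $|2+p_3|<2$ extends to a triple with sum $-2$, so there are infinitely many such triples. None has two opposite entries, and only finitely many have two equal entries.

With $\Pi=p_1p_2p_3$, the second elementary symmetric function equals $\Pi\sum_\nu\bar p_\nu=-2\Pi$. Hence $\Pi$ determines the triple up to order, and $\sum_\nu p_\nu^2=4+4\Pi$ is real only for finitely many triples. After a conjugation if necessary, the first claim follows.

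Near $p$, the triples with sum $-2$ form a smooth curve. Its angular velocities $\dot\psi_\nu$ span the one-dimensional space of real linear relations between the entries, and none of them vanishes. If the integers $a_\nu$ are not all equal, the derivative $i\sum_\nu a_\nu\dot\psi_\nu p_\nu$ of $\sum_\nu a_\nu p_\nu$ is therefore nonzero. This function takes each value at most countably often.

We can thus choose the triples one after another so that no such combination of $p^{(j)}$ lies in the additive group generated by $1$ and the entries of the earlier triples. The required property follows by downward induction on $j$. □

*Proof of Theorem 4.1, part 2.* At first give all anchor triples the base points $p$ from Lemma 4.3. The matrix $A=2\sum_\nu p_\nu p_\nu^T$ satisfies $A_{12}=\operatorname{Im}\sum_\nu p_\nu^2>0$ and $A_{22}>0$. Use the labels $\eta(m+1)^j$, with $\eta>0$ so small that all sums of at most $m$ labels are less than $A_{12}/A_{22}$. Choose the numbers $h$ such that

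$$
hb=u\ \text{ for a bulk point},\qquad \sum_\nu h_\nu p_\nu=u+i\ \text{ for an anchor triple}.
$$

Call a selection *complete* if its anchors form $r$ full triples, counted with multiplicity, and it has $2r$ more bulk points with $b=1$ than with $b=-1$. Then $r\equiv m\pmod 2$, so $r\ge1$. Moreover $\zeta=U_s+ir$, $M_{12}=rA_{12}$ and $M_{22}=rA_{22}$. From (4.2),

$$
G_s(\alpha)\ge\frac{r^2}{\alpha+rA_{22}}\ge\frac1{\alpha+A_{22}},
$$

with equality throughout if and only if $r=1$ and $U_s=A_{12}/(\alpha+A_{22})$. Each of the $n'B(n,k+2)B(n,k)$ complete selections with $r=1$ is thus exposed among the complete selections.

Keeping all $h$ fixed, replace the base points of the $j$-th triple by $p^{(j)}$ from Lemma 4.3, sufficiently close to $p$. The strict inequalities persist, and now $\sum_\ell b_\ell=0$ holds exactly for the complete selections. Apply Lemmas 4.2 and 2.4. □

For $m=3$ we use the cubic term instead.

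*Proof of Theorem 4.1, part 3.* Take as base points the vertices of $n'$ distinct equilateral triangles inscribed in $\mathbb T$. Three base points sum to zero only if they form one of these triangles. All other selections therefore have values bounded away from $9/2$ as $\varepsilon\to0$.

In angle coordinates at any of the triangles, with cyclic indices,

$$
\mathrm{TFP}=6+\sum_{\nu=1}^3\cos\big(2\pi/3+2(h_{\nu+1}-h_\nu)\big).
$$

Thus $H=3I$ on $\mathbf 1^\perp$ and $\Gamma(h)=\frac2{\sqrt3}\sum_\nu(h_{\nu+1}-h_\nu)^3$. Let $\Gamma_0>0$ be the maximum of the odd function $\Gamma$ on the unit circle of $\mathbf 1^\perp$. Choose distinct $u_j\in(0,1)$ and unit vectors $\hat h_j\in\mathbf 1^\perp$ with $\Gamma(\hat h_j)=-\Gamma_0u_j$.

Displace the $j$-th data triple by the angles $\varepsilon(1+\varepsilon\Gamma_0u_j^2/6)^{1/2}\,\hat h_j$. With $\lambda=\alpha/(\alpha+3)$, the second part of Lemma 2.5 shows that its value is

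$$
\frac92+3\lambda\varepsilon^2+\lambda\Gamma_0\Big(\frac{u_j^2}2-\lambda^2u_j\Big)\varepsilon^3+O(\varepsilon^4).
$$

For small $\varepsilon$, the $j$-th triple is the only minimizer at the parameter with $\lambda^2=u_j$. □

*Proof of Theorem 4.1, last claim.* For $N\le7$ we have $B(N,E)\le(m+1)^6$ and $K^\circ_{2,m}(N)\ge1$. For $m=3$, use part 3. Now let $m\ge4$ and $N\ge8$, and put

$$
n'=\lceil N/(6m)\rceil,\qquad n=\lfloor(N-3n')/2\rfloor .
$$

Then $2n+4\ge N\big(1-\frac1{2m}\big)$. In particular $n\ge1$, and the product formula for $B$ gives $B(2n+4,E-1)\ge\frac12B(N,E-1)$.

Since $B(n,k+2)B(n,k)\ge\frac12B(n,k+1)^2$, parts 1 and 2 together with (2.3) and (2.2) yield

$$
K^\circ_{2,m}(N)\ge\frac{n'}{2m}B(2n,E-1)\ge\frac{N}{24m^6}B(N,E-1)\ge\frac{B(N,E)}{24m^6}. \qquad\square
$$

# Chapter 5. Upper Bounds in the Plane

In this chapter all constants in $O(\cdot)$ are absolute.

**Theorem 5.1.** *Let $m\ge3$. Then*

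$$
K_{2,m}(N)=\begin{cases}O(m^2)\,B(N,m-1), & m\text{ even},\\ O(m^{10})\,B(N,m-2), & m\text{ odd}.\end{cases}
$$

We show that one member of an optimal selection, or two members if $m$ is odd, can be recovered from the others up to polynomially many choices. The value of $\alpha$ is not needed for this.

## 5.1 Minimizers and Dirichlet Cells

Let $Z=\{y^2:y\in Y\}\subset\mathbb T$. Every point of $Z$ comes from at most two data vectors, so it suffices to recover the squares of the missing members. If $|Z|\le2$, this is trivial. We assume $|Z|\ge3$.

By (4.1), problem (P1) amounts to minimizing

$$
\frac12\Big|\sum_\ell w_\ell\Big|^2+\alpha\sum_\ell\big(2-2\cos(t_\ell/2)\big),\qquad w_\ell=x_\ell e^{it_\ell}, \tag{5.1}
$$

over $x\in Z^m$ and $t\in\mathbb R^m$. Here $w_\ell=\theta_\ell^2$, and $x_\ell$ is the square of the $\ell$-th selected data vector. A *minimizer* always means a global minimizer of (5.1) for some $\alpha>0$, taken with $|t_\ell|\le\pi$. We write

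$$
z=\sum_\ell w_\ell,\qquad \rho_\ell=|w_\ell-x_\ell|=2|\sin(t_\ell/2)| .
$$

For $x\in Z$, let $D(x)\subset\mathbb T$ be its closed Dirichlet cell with respect to $Z$, and let $r(x)=\max_{w\in D(x)}|w-x|$. Put $r_\ell=r(x_\ell)$. The cells are arcs with disjoint interiors, and $D(x)$ has length at least $r(x)>0$. A disc of radius $R$ cuts an arc of length at most $2\pi R$ from $\mathbb T$. Hence, for $g>0$,

$$
\text{a disc of radius }R\text{ meets at most }2\pi R/g+2\text{ cells with }r(x)\ge g. \tag{5.2}
$$

**Lemma 5.2.** *For every minimizer and every index $\ell$:*

*(i) $\alpha\rho_\ell=2|\operatorname{Im}(\bar zw_\ell)|$ and $\rho_\ell\le\sum_{k\ne\ell}\rho_k$.*

*(ii) $w_\ell\ne z$, and the point $\xi_\ell=(w_\ell-z)/|w_\ell-z|$ lies in $D(x_\ell)$.*

*(iii) $\max\{\rho_\ell,\,|w_\ell-\xi_\ell|\}\le|x_\ell-\xi_\ell|\le r_\ell$.*

*Proof.* Differentiating (5.1) gives

$$
\alpha\sin(t_\ell/2)=\operatorname{Im}(\bar zw_\ell). \tag{5.3}
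$$

The right sides sum to zero, which proves (i).

Suppose $w_\ell=z$. Then the other $w_k$ sum to zero. For any $x\in Z$, replacing both $x_\ell$ and $w_\ell$ by $x$ gives another minimizer. By (5.3), applied to an index $k\ne\ell$, the value $\operatorname{Im}(\bar xw_k)$ is the same for all $x\in Z$. Thus $Z$ lies on a line, contrary to $|Z|\ge3$.

With all other variables fixed, (5.1) is the sum of a strictly increasing function of the angle $\angle(\xi_\ell,w_\ell)$ and a strictly increasing function of $\angle(w_\ell,x_\ell)$. If some $x'\in Z$ were closer to $\xi_\ell$ than $x_\ell$, we would have

$$
\angle(\xi_\ell,x')<\angle(\xi_\ell,w_\ell)+\angle(w_\ell,x_\ell).
$$

Replacing $x_\ell$ by $x'$ and $w_\ell$ by a suitable point on the shorter arc from $\xi_\ell$ to $x'$ would decrease one angle without increasing the other. This proves (ii). Comparison with the choices $w_\ell=\xi_\ell$ and $w_\ell=x_\ell$ gives (iii). □

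For $L\ge1$, we call distinct indices $(p,q)$ of a minimizer an *$L$-pair* if

$$
r_p\le r_q,\qquad |z-w_q|\ge\tfrac12,\qquad \sum_\ell\rho_\ell\le L\min\{\rho_p,\rho_q\}.
$$

**Lemma 5.3.** *Fix the points $x_\ell$, $\ell\ne q$. Among all minimizers with these points which have an $L$-pair of the form $(p,q)$, only $O(mL)$ different points $x_q$ occur.*

*Proof.* There are fewer than $m$ choices of $p$, and each determines $r_p$. Write

$$
-\sum_{\ell\ne q}x_\ell=a=|a|\,\xi',\qquad \xi'\in\mathbb T. \tag{5.4}
$$

Then $|a-(w_q-z)|\le\sum_\ell\rho_\ell\le Lr_p$, and therefore

$$
|\xi'-\xi_q|\le\frac{2\,|a-(w_q-z)|}{|w_q-z|}\le4Lr_p .
$$

By Lemma 5.2, the cell $D(x_q)$ meets the disc of radius $4Lr_p$ around $\xi'$. Since $r_q\ge r_p$, the claim follows from (5.2). □

Put $\kappa=1/(100m^2)$. An index $\ell$ is *wide* if $r_\ell\ge\kappa$, and *narrow* otherwise. By (5.2), only $O(m^2)$ points of $Z$ can occur at a wide index.

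**Lemma 5.4.** *Suppose that a minimizer has at most one wide index and $|z|>\frac12$. Then $m$ is odd and there is exactly one wide index $o$. If $q$ maximizes $\rho_\ell$ over $\ell\ne o$, then $\rho_q>0$, and*

$$
|z-w_\ell|\ge\tfrac74\qquad\text{for all }\ell\ne o\text{ with }\rho_\ell\ge\rho_q/(4m).
$$

*Proof.* Rotate so that $z>0$, and write $w_\ell=a_\ell+ib_\ell$. Then $\sum_\ell b_\ell=0$ and $\rho_\ell=2z|b_\ell|/\alpha$.

For narrow $\ell$, the number $1-z\bar w_\ell$ is a positive multiple of $\xi_\ell\bar w_\ell$, which lies within $\kappa$ of $1$. Hence

$$
za_\ell<1\qquad\text{and}\qquad z|b_\ell|\le2\kappa(1-za_\ell). \tag{5.5}
$$

In particular $|b_\ell|\le6\kappa$ for narrow $\ell$. Using $\sum_\ell b_\ell=0$ for the possible wide index, we obtain

$$
\beta:=\sum_\ell b_\ell^2\le36m^2\kappa^2<10^{-3}.
$$

Let $I_+$ and $I_-$ be the sets of indices with $a_\ell>0$ and $a_\ell<0$, and put $\nu=|I_+|-|I_-|$. The numbers $\eta_\ell=1-|a_\ell|$ satisfy $b_\ell^2/2\le\eta_\ell\le b_\ell^2$, and

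$$
z=\nu-\sum_{I_+}\eta_\ell+\sum_{I_-}\eta_\ell . \tag{5.6}
$$

Thus $|z-\nu|\le\beta$. It follows that $\nu\ge1$ and $|I_+|\ge2$, so $I_+$ contains a narrow index $\ell$. For this index, $1>za_\ell\ge(\nu-\beta)(1-\beta)$. Hence $\nu=1$, and $m$ is odd.

Every narrow $\ell\in I_+$ now satisfies $0<1-za_\ell\le2\beta$. So $\beta>0$, and (5.5) gives

$$
|b_\ell|\le8\kappa\beta\le48m\kappa^2\sqrt\beta<\frac{\sqrt\beta}{8m^2}. \tag{5.7}
$$

If all of $I_+$ were narrow, we would have $\sum_{I_+}b_\ell^2\le\beta/10$. Then (5.6) would imply $za_\ell\ge(1+\frac7{20}\beta)(1-\frac1{10}\beta)>1$ for $\ell\in I_+$, contradicting (5.5). So the wide index $o$ exists.

Finally, $\sqrt\beta\le\sum_\ell|b_\ell|\le2m|b_q|$. Hence $\rho_q>0$, and by (5.7) every narrow $\ell\in I_+$ has $\rho_\ell<\rho_q/(4m)$. The indices in the statement therefore belong to $I_-$, where $|z-w_\ell|\ge z-a_\ell\ge2-2\beta$. □

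*Proof of Theorem 5.1 for even $m$.* There are $O(m^2)B(N,m-1)$ selections with a wide index. If a minimizer has no wide index, then $|z|\le\frac12$ by Lemma 5.4, so $|z-w_\ell|\ge\frac12$ for all $\ell$. By Lemma 5.2 (i), the two indices with the largest $\rho_\ell$, suitably ordered, form a $2m$-pair. Lemma 5.3 leaves $O(m^2)B(N,m-1)$ selections. □

## 5.2 Recovering Two Members for Odd $m$

For odd $m$, the data determine a single length scale which works for all $\alpha$. Let

$$
\mu=\min_{x\in Z^m}\Big|\sum_\ell x_\ell\Big| .
$$

The next lemma rests on a linear bound for the distance to the FUNTFs. Such bounds were proved for coprime $m$ and $d$ by Casazza, Fickus and Mixon ([Casa 12]). We include a short planar argument in the manner of Ekeland's variational principle ([Ekel 74]).

**Lemma 5.5.** *If $m$ is odd, every minimizer satisfies $|\sum_\ell x_\ell|\le2m\mu$.*

*Proof.* We may assume $\mu<\frac12$. Let $x'\in Z^m$ attain $\mu$, and let $t'\in\mathbb R^m$ minimize

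$$
\Big|\sum_\ell x'_\ell e^{it_\ell}\Big|+\frac12\|t\| .
$$

The minimum is at most $\mu$. Put $w'_\ell=x'_\ell e^{it'_\ell}$ and $z'=\sum_\ell w'_\ell$.

Suppose $z'\ne0$, and let $v=z'/|z'|$. By minimality, the gradient of the first term has norm at most $\frac12$, that is, $\sum_\ell(\operatorname{Im}\bar vw'_\ell)^2\le\frac14$. Each $\operatorname{Re}\bar vw'_\ell$ lies within $(\operatorname{Im}\bar vw'_\ell)^2$ of $1$ or $-1$. Thus $|z'|$ lies within $\frac14$ of an odd integer, which contradicts $|z'|<\frac12$.

Hence $z'=0$ and $\|t'\|\le2\mu$. Testing (5.1) with $(x',0)$ and $(x',t')$ bounds its minimum by $\min\{\frac12,\alpha\}\mu^2$. Since $2-2\cos(t_\ell/2)\ge\rho_\ell^2/4$, every minimizer satisfies $|z|^2+\frac14\sum_\ell\rho_\ell^2\le\mu^2$. By the Cauchy-Schwarz inequality,

$$
\Big|\sum_\ell x_\ell\Big|\le|z|+\sum_\ell\rho_\ell\le\sqrt{1+4m}\;\mu\le2m\mu. \qquad\square
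$$

*Proof of Theorem 5.1 for odd $m$.* There are $O(m^4)B(N,m-2)$ selections with at least two wide indices. It remains to consider minimizers with at most one wide index.

**Case 1: $|z|>\frac12$.** Take $o$ and $q$ from Lemma 5.4, and let $p$ maximize $\rho_\ell$ over $\ell\ne o,q$.

If $\rho_p\ge\rho_q/(4m)$, then $\sum_\ell\rho_\ell\le2m\rho_q\le8m^2\rho_p$. By Lemma 5.4, the indices $p$ and $q$ form an $8m^2$-pair in one of the two orders. By Lemma 5.3, one of $x_p,x_q$ is determined by the remaining points up to $O(m^3)$ choices.

If $\rho_p<\rho_q/(4m)$, then $\sum_{\ell\ne o,q}\rho_\ell\le\rho_q/4$, and Lemma 5.2 (i) gives $\rho_o\le5\rho_q/4$. With $a$ and $\xi'$ from (5.4),

$$
|a-(w_q-z)|\le\tfrac32\rho_q\le\tfrac32\kappa<\tfrac14 .
$$

Both $a$ and $w_q-z$ therefore have modulus at least $\frac32$, where radial projection onto $\mathbb T$ has Lipschitz constant $\frac23$. Consequently,

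$$
|\xi'-\xi_q|\le\rho_q\le|x_q-\xi_q| .
$$

Since $\xi_q\in D(x_q)$, the points $\xi'$ and $x_q$ lie in the closure of one open arc which contains no point of $Z$. Given $\xi'$, this leaves at most three choices for $x_q$.

In both situations $x_o$ has $O(m^2)$ possible values. Case 1 thus contributes $O(m^5)B(N,m-2)$ selections.

**Case 2: $|z|\le\frac12$.** For any $v,v'\in\mathbb T$, some $w_\ell$ has distance at least $1/(2m)$ from all of $\pm v,\pm v'$. Otherwise $|z-jv-j'v'|<\frac12$ for integers $j,j'$ with odd sum, and $|jv+j'v'|\ge\big||j|-|j'|\big|\ge1$ would force $|z|>\frac12$.

Write $z=|z|v$ with $v\in\mathbb T$. Apply this observation with $v'=v$ to obtain an index $p$, and then with $v'=w_p$ to obtain an index $q\ne p$. For $\ell\in\{p,q\}$,

$$
|\operatorname{Im}(\bar zw_\ell)|=\tfrac12|z|\,|w_\ell-v|\,|w_\ell+v|\ge\frac{|z|}{4m}.
$$

By Lemma 5.2, it follows that $\rho_k\le2|z|/\alpha\le4m\rho_\ell\le4mr_\ell$ for every $k$. Moreover,

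$$
|\operatorname{Im}(\bar zw_\ell)|=|w_\ell-z|\,|\operatorname{Im}(\xi_\ell\bar w_\ell)|\le\tfrac32r_\ell ,
$$

so $|z|\le6mr_\ell$. Hence $\mu\le|z|+\sum_k\rho_k\le6m^2r_\ell$. Since at most one index is wide, Lemma 5.2 also gives $\rho_k\le m\kappa$ for all $k$. Altogether,

$$
r_p,\,r_q\ge\frac{\mu}{6m^2},\qquad |x_p\pm x_q|\ge\frac1{2m}-2m\kappa\ge\frac1{4m}. \tag{5.8}
$$

Now fix the other $m-2$ points and one pair $(x_p,x_q)$ which completes them to a minimizer and satisfies (5.8). Let $(x'_p,x'_q)$ be any other such pair, possibly for a different $\alpha$. By Lemma 5.5, the sums $S=x_p+x_q$ and $S'=x'_p+x'_q$ satisfy $|S-S'|\le4m\mu$. Since $x_px_q=(S/|S|)^2$, and likewise for the second pair,

$$
|x_px_q-x'_px'_q|\le\frac{4|S-S'|}{|S|}=O(m^2\mu).
$$

For $x'\in\{x'_p,x'_q\}$ we obtain

$$
(x'-x_p)(x'-x_q)=(S'-S)x'+x_px_q-x'_px'_q=O(m^2\mu).
$$

One factor on the left has modulus at least $1/(8m)$. So $x'$ lies within $O(m^3\mu)$ of $x_p$ or $x_q$. If $\mu>0$, (5.2) and (5.8) leave $O(m^5)$ choices for $x'$. If $\mu=0$, there are two. Case 2 therefore contributes $O(m^{10})B(N,m-2)$ selections. □

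This completes the proof of Theorem 2.2.

# Chapter 6. Discussion and Outlook

The single change of the optimal data observed in [Spri 13] can be increased to the order $N^E$ of different optimal selections for fixed $m$, and no further. For $d\ge3$, a list which contains an optimal selection for every $\alpha$ can be shorter than the list of all selections only by a polynomial factor in $m$, in the worst case.

Our examples consist of very tight groups, and those for $d\ge3$ lie close to a plane. Since exposure is defined by strict inequalities, it survives sufficiently small perturbations. The data may therefore be taken rational and in general position. We make no claim about the size of the admissible perturbations or about typical gene expression data.

The following questions remain.

(Q1) For fixed $m>d\ge3$, a positive fraction of all selections can be exposed as $N\to\infty$. What is the largest such fraction?

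(Q2) The upper bounds count different selections. How often can the path return to a selection which it has already left?

(Q3) What is the expected number of optimal selections after the data are perturbed by random noise of a given size?

# Bibliography

[Bene 03] J. J. Benedetto and M. Fickus. "Finite Normalized Tight Frames". *Advances in Computational Mathematics*, Vol. 18, pp. 357–385, 2003.

[Cars 83] P. J. Carstensen. "Complexity of some parametric integer and network programming problems". *Mathematical Programming*, Vol. 26, pp. 64–75, 1983.

[Casa 12] P. G. Casazza, M. Fickus and D. G. Mixon. "Auto-tuning unit norm frames". *Applied and Computational Harmonic Analysis*, Vol. 32, pp. 1–15, 2012. arXiv:1009.5562.

[Ekel 74] I. Ekeland. "On the variational principle". *Journal of Mathematical Analysis and Applications*, Vol. 47, pp. 324–353, 1974.

[Gart 12] B. Gärtner, M. Jaggi and C. Maria. "An Exponential Lower Bound on the Complexity of Regularization Paths". *Journal of Computational Geometry*, Vol. 3, pp. 168–195, 2012. arXiv:0903.4817.

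[Goya 01] V. K. Goyal, J. Kovačević and J. A. Kelner. "Quantized Frame Expansions with Erasures". *Applied and Computational Harmonic Analysis*, Vol. 10, pp. 203–233, 2001.

[Mair 12] J. Mairal and B. Yu. "Complexity Analysis of the Lasso Regularization Path". In: *Proceedings of the 29th International Conference on Machine Learning*, 2012. arXiv:1205.0079.

[Poli 96] R. A. Poliquin and R. T. Rockafellar. "Generalized Hessian Properties of Regularized Nonsmooth Functions". *SIAM Journal on Optimization*, Vol. 6, pp. 1121–1137, 1996.

[Spri 11] T. Springer, K. Ickstadt and J. Stöckler. "Frame potential minimization for clustering short time series". *Advances in Data Analysis and Classification*, Vol. 5, No. 4, pp. 341–355, 2011.

[Spri 13] T. Springer. *Total Frame Potential and its Applications in Data Clustering*. PhD thesis, Technische Universität Dortmund, 2013.
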